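# Deriving generative models from discriminative classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study how much of the observation law $p(y)$ remains in a Bayesian classifier that accepts incomplete observations, that is, in the family of posteriors $p(x|y_A)$. We consider generative models with an arbitrary dependence graph, $N$ labels and $q$ observation values. For a single hidden variable, a connected graph and large $q$, there is a sharp threshold for $N/q$, equal to Shearer's threshold in the Lovász Local Lemma. Below it, a positive fraction of the degrees of freedom of $p(y)$ is invisible to the classifier, and this fraction is given by the independence polynomial of the graph. Above it, the classifier of almost every model determines $p(y)$ among all laws. The result extends to hidden sequences. If the law is known to belong to the model, four labels suffice for every $q$, unless the graph has a complete component. Naive Bayes and the Hidden Markov Chain are among these exceptions, while their extensions with Markov observations are not.

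## 1 Introduction

A generative model specifies the joint law $p(x,y)$ of a hidden variable $x$ and observations $y=(y_1,\dots,y_T)$, whereas a discriminative one specifies only $p(x|y)$. Naive Bayes and the Hidden Markov Chain (HMC) are of the first kind; logistic regression and Conditional Random Fields are of the second [2], [3]. The usual argument for the second kind is that it spares us a description of the observations.

Azeraf, Monfrini and Pieczynski [1] showed that generative models can offer the same convenience. They consider

$$p(x,y)=p(x)\prod_{t=1}^T p(y_t|A_x^t,A_y^t), \tag{1}$$

where $A_x^t$ is a set of hidden components and $A_y^t$ a set of observations preceding $y_t$, and they obtain

$$p(x|y)\propto p(x)\prod_{t=1}^T\frac{p(A_x^t|y_t,A_y^t)}{p(A_x^t|A_y^t)}. \tag{2}$$

This construction is called discriminative because it uses only posteriors given parts of the observations. However, such posteriors are averages of one another, with weights coming from $p(y)$. It is therefore unclear whether, taken all together, they contain less information than the generative model.

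This paper answers that question for the models (1). We find the threshold beyond which the posteriors determine $p(y)$ among all laws, and we count the remaining freedom below it. We also characterize the models that are identified by their posteriors within their own family.

Naive Bayes gives a first illustration. With $N$ labels and $q>N$ observation values, there is a nonconstant positive $f$ with $E[f(y_1)|x]=1$ for all $x$. Multiplying $p(x,y)$ by $f(y_1)$ changes no posterior. Now let the observations form a Markov chain given $x$, as in the Pooled Markov Chain of [1]. The posteriors impose $T(N-1)q^{T-1}$ linear equations on the $q^T$ values of $p(y)$, even if only one observation may be missing. This suggests that long sequences always determine $p(y)$. We show that they never do when $q\ge 4N$, and that the constant 4 is sharp.

Compatibility and uniqueness for conditional laws are classical subjects [4], [5], which also arise in model explanation [6]. The rigidity theory of [7] applies to arrays with generic entries, which excludes factorized laws. Our threshold is Shearer's [8]. It was extended to subspaces in [9], [10], and proved tight for unrestricted local subspaces by He, Li, Sun and Zhang [11]. Their theorem does not apply here, because each of our constraints acts on a single coordinate and is a product of tables shared with its neighbors. The combinatorial analogue of such constraints is hat guessing, which reaches Shearer's threshold on chordal graphs [12]. We reach it on every graph.

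Section 2 states and proves the general results. Sections 3 and 4 apply them to Naive Bayes based and HMC based models. Section 5 gives consequences for Natural Language Processing (NLP), and Section 6 concludes.

## 2 Computing the Observation Law from the Posterior Distributions

### 2.1 Definitions and results

The hidden components take values in $\Lambda$ and the observations in $\Omega$, with $|\Lambda|=N\ge2$ and $|\Omega|=q\ge2$. We set $V=\{1,\dots,T\}$, and write $y_{-W}$ for the observations outside $W$. Each $A_x^t$ is nonempty and all laws are positive. "Almost every $p$" refers to Lebesgue measure on the $T$ conditional tables of (1), which vary separately. The prior $p(x)$ is arbitrary.

**Definition 2.1.** *A law $p'(x,y)$ is equivalent to $p$ if $p'(x|y_A)=p(x|y_A)$ for all $A\subseteq V$. We denote by $D(p)$ the dimension of the set of all laws equivalent to $p$, whether or not they satisfy (1).*

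Taking $A=V$ gives $p'=f(y)p$ for some $f$, and then $p'(x,y_A)=p(x,y_A)E[f|x,y_A]$. Equivalent laws thus correspond to the positive functions of mean one in

$$K(p)=\{f:\ E[f|x,y_A]\text{ does not depend on }x,\text{ for all }A\}.$$

In particular, $D(p)=\dim K(p)-1$.

**Remark 2.1.** *$D(p)$ counts the changes of $p(y)$ under which all the posteriors remain correct. The posteriors determine $p(x,y)$ exactly when $D(p)=0$.*

**Definition 2.2.** *The graph $G$ on $V$ joins $u$ and $t$ when $y_u$ and $y_t$ occur in a common factor of (1). The set $B_t$ consists of the hidden components occurring in a common factor with $y_t$. We set $d=\max_t|B_t|$ and $V^*=\{t:|B_t|=d\}$.*

Thus $p(y_t|x,y_{-t})$ depends only on $y_t$, on $B_t$ and on the neighbors of $t$. For a single hidden variable, $d=1$ and $V^*=V$.

For $W\subseteq V$, let $I_W(\rho)=\sum_U(-\rho)^{|U|}$, the sum being over the sets $U\subseteq W$ containing no edge. Identify two words on the alphabet $W$ when they differ by swaps of consecutive letters that are not neighbors. The Cartier–Foata identity [13] states that, summing over these classes of words,

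$$\sum_w\rho^{|w|}=1/I_W(\rho). \tag{3}$$

For nonempty $W$, Pringsheim's theorem shows that the radius of convergence is the least positive root $\rho_W\le1$ of $I_W$. Hence $\rho_W$ cannot increase when $W$ grows.

**Proposition 2.1.** *Consider a model (1).*

*(a) If $N^d/q<\rho_V$, then $D(p)\ge q^TI_V(N^d/q)>0$ for every $p$.*

*(b) Keep the sets $A_x^t,A_y^t$ fixed, and let $q\to\infty$ with $N^d/q\to\rho\in(0,\rho_{V^*})$. The almost everywhere value of $D(p)/q^T$ converges to $I_{V^*}(\rho)>0$.*

*(c) Suppose that $G$ is connected. Let $W\subseteq V^*$ be connected and $\eta>0$. There is $q_0$, depending only on $|W|$, $d$ and $\eta$, such that*

$$q\ge q_0\quad\text{and}\quad N\ge(1+\eta)(\rho_Wq)^{1/d}$$

*imply $D(p)=0$ for almost every $p$.*

The polynomial $I_{V^*}$ factorizes over the components of $V^*$, so one of them satisfies $\rho_W=\rho_{V^*}$. Parts (b) and (c) therefore give a sharp threshold at $N^d/q=\rho_{V^*}$.

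**Proposition 2.2.** *Consider a model (1).*

*(a) Suppose that no connected component of $G$ is complete and that $N\ge4$. For every $q$, almost every $p$ is equivalent to no other law of the model.*

*(b) If a component $C$ is complete (possibly a single vertex) and $q>\sum_{t\in C}N^{|B_t|}$, every $p$ is equivalent to infinitely many laws of the model.*

Both uniqueness statements will use only the posteriors with at most one missing observation, through the condition

$$E[f|x,y_{-t}]\text{ does not depend on }x. \tag{4}$$

For fixed $y_{-W}$, let $K_W$ be the space of functions of $y_W$ satisfying (4) for all $t\in W$. Let $L_W$ be the span of the functions of $y_W$ that ignore at least one variable.

The spaces $K(p)$, $K_W$ and $K_W\cap L_W$ are kernels of matrices whose entries are rational in the tables. Their dimensions are minimal almost everywhere, so a single example proves an upper bound for almost every $p$. Note also that distinct *constant* configurations $x=(\ell,\dots,\ell)$ use disjoint rows of the tables.

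### 2.2 Constructing equivalent laws

The following argument adapts Shearer's induction, as in [10].

**Lemma 2.1.** *Let $\rho_t\ge N^{|B_t|}/q$, with $q\rho_t$ an integer. Let $\iota_S=\sum_U\prod_{t\in U}(-\rho_t)$, summed over the edgeless $U\subseteq S$. If $\iota_S>0$ for all $S\subseteq V$, then*

$$Z=\{f:\ E[f|x,y_{-t}]=0\text{ for all }t,x,y_{-t}\}$$

*satisfies $D(p)\ge\dim Z\ge q^T\iota_V$.*

**Proof.** The first inequality holds because $K(p)$ contains $Z$ and the constants, and $1\notin Z$.

For each $t$ and each value of its neighbors, choose a subspace of $\mathbb R^\Omega$ of codimension exactly $q\rho_t$, orthogonal to all the vectors $p(\cdot|x,y_{-t})$. Let $Z_t$ consist of the functions whose sections along $y_t$ lie in these subspaces. Put $Z_S=\bigcap_{t\in S}Z_t$ and $k_S=q^{-T}\dim Z_S$.

Take $t\in S$. Let $S'=S\setminus\{t\}$, and let $S''$ be $S'$ without the neighbors of $t$. The conditions indexed by $S''\cup\{t\}$ do not mix different values of those neighbors. Once these values are fixed, the condition at $t$ acts on the variable $y_t$ alone, and the others neither act on it nor depend on it. Their intersection is a tensor product, so $k_{S''\cup\{t\}}=(1-\rho_t)k_{S''}$.

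Since $Z_{S'}\subseteq Z_{S''}$, intersecting with $Z_t$ removes no more dimensions from $Z_{S'}$ than from $Z_{S''}$. Thus

$$k_S\ge k_{S'}-\rho_tk_{S''},\qquad \iota_S=\iota_{S'}-\rho_t\iota_{S''}.$$

By induction, $k_S/\iota_S$ is nondecreasing in $S$. Indeed, $k_{S''}/\iota_{S''}\le k_{S'}/\iota_{S'}$ gives $k_S\ge\iota_Sk_{S'}/\iota_{S'}$. Hence $k_V\ge\iota_V$, and $Z_V\subseteq Z$. □

### 2.3 Excluding equivalent laws

An *averaging operator* $Q_t$ integrates $y_t$ against a fixed probability law.

**Lemma 2.2.** *Consider a tree on $W$ and a function $f$ with $\prod_{t\in W}(1-Q_t)f=0$. Suppose that, for every tree edge $ut$, both $(1-Q_t)f$ and $(1-Q_u)f$ vanish when $y_u=y_t$. Then $f$ is constant.*

**Proof.** Let $u$ be a leaf with neighbor $t$. The function $\prod_{v\ne u}(1-Q_v)f$ ignores $y_u$ and vanishes when $y_u=y_t$, so it is zero. We can therefore remove $u$. Removing leaves until any chosen vertex $t$ remains gives $(1-Q_t)f=0$. □

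Call $ut$ a *link* if $y_u\in A_y^t$ or $y_t\in A_y^u$. The links define the same connected components as $G$.

**Lemma 2.3.** *Let $N\ge3$. For almost every $p$, whenever $W$ is the vertex set of a path of links, $K_W\cap L_W$ contains only constants. Consequently, a function that satisfies (4) for all $t$ and ignores $y_u$ ignores the whole component of $u$.*

**Proof.** Use three constant configurations. Under the first, let $y$ be uniform. Under the other two, let its law be proportional to $\prod(1+1_{[y_u=y_t]})$, taken over the odd and the even links of the path respectively. These laws belong to the model.

The first shows that the common value in (4) is $Q_tf$, for uniform $Q_t$. The others then give $f=Q_tf=Q_uf$ when $y_u=y_t$. Since $\prod_t(1-Q_t)$ annihilates $L_W$, Lemma 2.2 applies. For the consequence, use the paths starting at $u$. □

The next lemma attains Shearer's bound using signs. The random commutation signs come from Speicher [14] and Biane [15]. The sum over reduced words is the one used for projections in graph products in [17], [18].

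**Lemma 2.4.** *Let $0<\rho<\rho_W$ be a dyadic rational and $\varepsilon>0$. There are a finite set $\Sigma$, vectors $e_1,\dots,e_J\in\mathbb R^\Sigma$ with $J=\rho|\Sigma|$, and functions $\sigma_{ut}:\Sigma^2\to\{\pm1\}$ indexed by the edges $u<t$ of $W$, with the following property. The functions $f$ on $\Sigma^W$ satisfying*

$$\sum_{s_t}e_j(s_t)\Big(\prod_{u\sim t,\ u<t}\sigma_{ut}(s_u,s_t)\Big)f(s)=0\qquad\text{for all }t,j,s_{-t} \tag{5}$$

*form a space of dimension at most $(I_W(\rho)+\varepsilon)|\Sigma|^{|W|}$.*

**Proof.** *A random representation.* Choose $r$ with $2^r\rho$ an integer, and take $\Sigma=\{0,1\}^{r\times n}$. On $\mathbb R^\Sigma$, let $\gamma_{l,i}$ flip the bit $(l,i)$ and multiply by $(-1)^{\sum_{i'<i}s_{l,i'}}$. These are symmetric involutions. Two distinct ones anticommute if they have the same $l$, and commute otherwise.

Set $\sigma_{ut}=(-1)^{s_u^\top C_{ut}s_t}$, where all entries of the matrices $C_{ut}$ are independent uniform bits. Let $\Delta_t$ be multiplication by the product of signs in (5). Put $\gamma_{t,l,i}=\Delta_t\gamma_{l,i}\Delta_t$, with $\gamma_{l,i}$ acting on $s_t$. For distinct nonadjacent vertices, these operators commute. For an edge $u<t$, the commutation sign of $\gamma_{u,\alpha}$ and $\gamma_{t,\beta}$ is $(-1)^{C_{ut}(\alpha,\beta)}$.

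Let $\Gamma$ be the group generated by involutions $g_{t,l}$, with the relations that two generators commute unless their vertices are adjacent. The symmetric involutions

$$\pi(g_{t,l})=n^{-1/2}\sum_{i=1}^n\gamma_{t,l,i}$$

define an orthogonal representation of $\Gamma$. Writing $\tau$ for the normalized trace, we claim that

$$E\,\tau(\pi(g))\to0\quad\text{as }n\to\infty,\qquad\text{for every }g\ne1. \tag{6}$$

Write $g$ as a shortest word in the generators, of length $k$, and expand. Each resulting product has normalized trace at most 1 in modulus, and zero unless every bit is flipped an even number of times. Among those products, the ones flipping some bit at least four times number $O(n^{k/2-1})$, so they are negligible.

In every remaining product, the positions form pairs, and different pairs flip different bits. The product is the identity multiplied by the commutation signs of the crossing pairs. Choose a pair whose positions are closest. Some letter between them belongs to an adjacent vertex, since otherwise the word could be shortened. Its partner lies outside the chosen pair, by minimality. An independent uniform sign thus occurs exactly once, and the expectation is zero. This proves (6).

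*The common kernel.* In the group algebra, let $P_t$ be the sum of $2^r\rho$ of the $2^r$ idempotents $\prod_l(1\pm g_{t,l})/2$, with the same choice for every $t$. Then $\pi(P_t)=\Delta_t\Pi\Delta_t$, where $\Pi$ is an orthogonal projection on $\mathbb R^\Sigma$ of rank $\rho|\Sigma|$. Let $e_1,\dots,e_J$ be a basis of its range. The solutions of (5) form the common kernel of the $\pi(P_t)$.

Set $\nu=\rho/(1-\rho)$ and $h_t=(\rho-P_t)/(1-\rho)$. The element $h_t$ has zero coefficient at the identity and squared $\ell^2$ norm $\nu$. It acts on the common kernel as multiplication by $\nu$.

A word $w=t_1\cdots t_k$ is *reduced* if any two equal letters are separated by a neighbor of that letter. Green's normal form theorem [16] says that each element of $\Gamma$ is a product of nontrivial elements of the groups $\langle g_{t,1},\dots,g_{t,r}\rangle$ along a reduced word, uniquely up to the allowed swaps. Hence the elements $h_w=h_{t_1}\cdots h_{t_k}$, for distinct reduced classes, have disjoint supports and squared norms $\nu^{|w|}$.

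Over a nonempty finite set of such classes, put $h=\sum h_w$ and $H=\sum\nu^{|w|}$. Then $\pi(h)$ acts on the common kernel as multiplication by $H$. The relative dimension $\delta$ of this kernel therefore satisfies

$$\delta H^2\le\tau(\pi(h)^\top\pi(h)).$$

By (6), the expectation of the right side tends to $\|h\|^2=H$. Thus $\limsup_nE\delta\le1/H$.

Every class of words arises uniquely from a reduced one by replacing each letter with a positive power, and $\nu=\rho+\rho^2+\cdots$. By (3), $H$ can be made arbitrarily close to $1/I_W(\rho)$. Some choice of $n$ and of the signs gives the bound. □

A small kernel must still be removed entirely. The following variant of the classical Wronskian argument does this with few additional equations. Write $\Omega=\Omega'\cup\{o\}$, with $\Omega'=\{0,\dots,q-2\}$.

**Lemma 2.5.** *Let $Y$ be a space of functions on $\Omega'^W$, with $\dim Y<(m+1)^{|W|}$. There are numbers $a_t>0$ such that no nonzero $f\in Y$ satisfies*

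$$\sum_{y_t}(2^ka_t)^{y_t}f(y)=0\qquad\text{for all }t,\ y_{-t},\ 0\le k<m. \tag{7}$$

**Proof.** Associate with $f$ the polynomial $\hat f(\zeta)=\sum_yf(y)\prod_t\zeta_t^{y_t}$, and write $2^\alpha\zeta=(2^{\alpha_t}\zeta_t)_t$. Counting dimensions over the field $\mathbb R(\zeta)$ gives polynomials $b_\alpha$, not all zero, such that

$$\sum_{\alpha\in\{0,\dots,m\}^W}b_\alpha(\zeta)\hat f(2^\alpha\zeta)=0\qquad\text{for all }f\in Y. \tag{8}$$

Let $\alpha$ be the lexicographically largest index with $b_\alpha\neq0$. Choose $a$ with positive coordinates and $b_\alpha(2^\beta a)\ne0$ for all $\beta\in\mathbb N^W$.

Suppose that $f\ne0$ satisfies (7). Let $\beta\in\mathbb N^W$ be lexicographically least with $\hat f(2^\beta a)\ne0$. By (7), $\beta_t\ge m\ge\alpha_t$ for every $t$. At $\zeta=2^{\beta-\alpha}a$, exactly one term of (8) is nonzero, which is a contradiction. □

It remains to pass from signed weights to probabilities. Let $\Lambda'$ be $\Lambda$ without two spare labels. A *potential* is a real function of some hidden components, valued in $\Lambda'$, and some observations of $W$, valued in $\Omega'$, all occurring in one factor of (1). Given finitely many potentials, let $w_t(x,y)$ be the product of those having $y_t$ as an argument. Consider the system

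$$\sum_{y_t\in\Omega'}w_t(x,y)\,[f(y)-c_t(y_{-t})]=0\qquad\text{for all }t\in W,\ x,\ y_{-t}, \tag{9}$$

in the unknown functions $f$ on $\Omega'^W$ and $c_t$ on $\Omega'^{W\setminus\{t\}}$.

**Lemma 2.6.** *For almost every $p$ and every $y_{-W}$, $\dim K_W$ is at most the dimension of the solution space of (9).*

**Proof.** The coefficients of (9) are polynomial in the values of the potentials. Its maximal rank is thus attained by positive potentials, and we may assume them positive.

Fix $y_{-W}$. Call *regular* the values in $\Lambda'$ for hidden components, those in $\Omega'$ for $t\in W$, and the fixed value for $t\notin W$. Assign each potential to a factor containing its arguments. Define the tables as follows.

- On regular arguments, a factor is a small constant times the product of its potentials. The remaining mass of each such row is spread over the other values of $y_t$.
- When $t\in W$ and all hidden arguments equal the second spare label, $o$ has twice the weight of each other symbol.
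- All other rows are uniform.

Let $f\in K_W$, and let $c_t$ be the common value in (4). The two spare constant configurations show that $f(o,y_{-t})=c_t(y_{-t})$, and that this is the mean of $f(\cdot,y_{-t})$ over $\Omega'$. So $f$ is determined by its restriction to $\Omega'^W$.

In $E[f-c_t|x,y_{-t}]=0$, the term $y_t=o$ vanishes. On regular arguments, the other weights are proportional to $w_t$. The restriction therefore solves (9). This example proves the bound. □

### 2.4 Proof of Proposition 2.1

Part (a) is Lemma 2.1 with $\rho_t=N^d/q$. For the lower bound in (b), take $\rho_t=N^{|B_t|}/q$; then $\iota_S\to I_{S\cap V^*}(\rho)>0$.

For the upper bounds, let $W\subseteq V^*$. We use one vertex potential in $(x_i,y_t)$ for each $t\in W$ and $x_i\in B_t$. For each edge $u<t$ of $W$, we select a hidden component $x_i$ of a factor containing $y_u$ and $y_t$, and use one edge potential in $(x_i,y_u,y_t)$. Each potential involves a single hidden component, so it can be defined separately on disjoint groups of labels. Unspecified values are 1.

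*First group: reaching Shearer's bound.* Apply Lemma 2.4 with a dyadic $\rho'<\rho_W$ and $\varepsilon>0$. Let $M$ be the largest integer with $(JM)^d\le\rho'(q-1)$. The labels of this group are the pairs $(j,b)\in\{1,\dots,J\}\times\{1,\dots,M\}$.

Distinguish one component of each $B_t$. An *address* at $t$ is an assignment of these labels to $B_t$, with the index $j$ of the distinguished component erased. There are $|\Sigma|J^{d-1}M^d=(JM)^d/\rho'$ pairs $(s_t,\xi_t)$, with $s_t\in\Sigma$ and $\xi_t$ an address. Identify them with distinct symbols of $\Omega'$. As $q\to\infty$, only $o(q)$ symbols remain unused.

The vertex potential is the indicator that $y_t$ is such a pair and that $\xi_t$ agrees with $x_i$. For the distinguished component $x_i=(j,b)$, it is multiplied by $e_j(s_t)$. The potential of the edge $u<t$ is $\sigma_{ut}(s_u,s_t)$ when $y_u,y_t$ are pairs and the index $b$ of its selected component is the one recorded in $\xi_t$.

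Call $\xi=(\xi_t)_{t\in W}$ *good* if, on every edge, the two addresses record different indices $b$ for the selected component. All but a fraction $|W|^2/M$ are good.

Fix a good $\xi$, a vertex $t$ and an index $j$, and choose $x$ to agree with $\xi_t$ and $j$. Then $w_t$ vanishes unless $y_t$ has address $\xi_t$. The edges from smaller neighbors contribute their signs, and goodness makes the edges to larger neighbors contribute 1. If all $c_t$ vanish, (9) therefore imposes (5) on the section $f(\cdot,\xi)$.

The unused symbols, the bad addresses and the unknowns $c_t$ account for $o(q^{|W|})$ dimensions. The equations of this group alone thus have a solution space of dimension at most

$$\big(I_W(\rho')+\varepsilon+o(1)\big)\,q^{|W|}. \tag{10}$$

For (b), take $W=V^*$ and $\rho'<\rho$, so that eventually $JM\le N-2$. Apply Lemma 2.6 and sum over the values of $y_{-W}$. Letting $\rho'\uparrow\rho$ and $\varepsilon\downarrow0$ proves (b).

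*Second group: removing the remaining kernel.* Under the assumptions of (c), set $R=\lfloor\eta N/(2+2\eta)\rfloor$ and $m=R^d$. For large $q$,

$$JM+R+|W|\le N-2,\qquad m\ge(\eta/3)^d\rho_Wq.$$

Since $I_W(\rho_W)=0$, we can fix $\rho'$ and $\varepsilon$ in advance so that

$$I_W(\rho')+\varepsilon<\big((\eta/3)^d\rho_W\big)^{|W|}.$$

Let $Y$ be the sum of $L_W$, taken on $\Omega'^W$, and the space of functions $f$ occurring in solutions of the first group. By (10) and $\dim L_W\le|W|q^{|W|-1}$, we have $\dim Y<m^{|W|}$ for large $q$. Take the numbers $a_t$ of Lemma 2.5.

The labels of the second group are $0,\dots,R-1$. If $x_i$ is the $l$-th component of $B_t$, with $0\le l<d$, its vertex potential is $(a_t^{1/d}\,2^{x_iR^l})^{y_t}$. The weights $w_t$ then run through $(2^ka_t)^{y_t}$ for $0\le k<m$.

In a solution of (9), the case $k=0$ gives $c_t=Q_tf$, where $Q_t$ averages with weights proportional to $a_t^{y_t}$. The function $\prod_t(1-Q_t)f$ lies in $f+L_W\subseteq Y$ and satisfies (7). It is therefore zero.

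*Third group: conclusion.* Take one label for each edge $ut$ of a spanning tree of $W$. On this label, the potential of that edge is $1_{[y_u=y_t]}$. The corresponding constant configuration gives $f=Q_tf=Q_uf$ when $y_u=y_t$. By Lemma 2.2, $f$ is constant, so the solution space of (9) has dimension one.

By Lemma 2.6, $K_W$ consists of constants for almost every $p$. Any $f$ satisfying (4) for all $t$ thus ignores $y_W$, and is constant by Lemma 2.3. Every requirement on $q$ depended only on $d$, $\eta$ and the graph on $W$. This proves (c). □

### 2.5 Proof of Proposition 2.2

(a) First consider a single hidden variable with three values, keeping the sets $A_y^t$. Let $\Theta$ be the space of its priors and tables. Let $\Phi$ map a parameter to the posteriors $p(x|y)$ and $p(x|y_{-t})$, $t\in V$.

A tangent vector in the kernel of $d\Phi$ gives $\dot p=f(y)p$, with $f$ satisfying (4). Differentiating the logarithm of (1) writes $f$ as a sum of terms, each involving the observations of one factor. Each component of $G$ contains two nonadjacent vertices, and no term involves both. On a path $W$ of links between them, the sections of $f$ thus lie in $K_W\cap L_W$.

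For almost every parameter, Lemma 2.3 shows that $f$ ignores every component. Its mean is zero, so $\dot p=0$. The parameters are smooth functions of $p$, so the tangent vector is zero. Hence $\Phi$ is an immersion outside a null set $\Theta_0$.

The set $\Phi(\Theta_0)$ has zero Hausdorff measure in dimension $\dim\Theta$. Since an immersion is locally bi-Lipschitz, $\Phi^{-1}(\Phi(\Theta_0))$ is null. Outside this set, every fiber of $\Phi$ consists of isolated points and is countable.

Now let $p$ and $p'=fp$ be equivalent laws of the original model. Condition both on $x$ being one of three fixed constant configurations. By the preceding argument, for almost every $p$, the function $f$ belongs, up to scale, to a countable set determined by the conditioned law of $p$.

Take a nonconstant member $f$ of this set, and choose $t$ and $y_{-t}$ such that $f(\cdot,y_{-t})$ is nonconstant. A fourth constant configuration $x$ uses new rows of the tables. The quantity $E[f|x,y_{-t}]$ is a rational function of these rows. It is nonconstant, as one sees by taking independent observations. It therefore takes the value required by (4) only on a null set.

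A countable union and Fubini's theorem conclude. The exceptional set is measurable because it is semialgebraic, and membership in it does not depend on the prior.

(b) Apply Lemma 2.1 to the model restricted to $C$, with $\rho_t=N^{|B_t|}/q$. Here $\iota_S=1-\sum_{t\in S}\rho_t>0$, so there is a nonzero $z(y_C)\in Z$. The components are independent given $x$, hence $z\in K(p)$.

The last observation $y_t$ of $C$ occurs only in its own factor. Since $C$ is complete, $A_y^t$ consists of all the other observations of $C$. For small $\delta$, multiplying this table by $1+\delta z$ preserves positivity and row sums. This gives distinct equivalent laws in the model. □

## 3 Generative models derived from Naive Bayes based classifiers

Here $x$ has one component. Naive Bayes has no edges. For $q>N$, Proposition 2.2(b) shows that its observation law is never determined. For $q\le N$, the vectors $p(\cdot|x)$ generically span $\mathbb R^\Omega$, and (4) forces $f$ to be constant.

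In the Pooled Markov Chain (Pooled MC) of order $k\geq1$, the set $A_y^t$ consists of the $k$ preceding observations. Orders 1 and 2 were introduced in [1].

**Proposition 3.1.** *Let $\kappa_k=(k+1)^{k+1}/k^k$, so that $\kappa_1=4$ and $\kappa_2=27/4$. Consider the Pooled MC of order $k$.*

*(a) If $q\ge\kappa_kN$, then $D(p)>0$ for every $p$ and every $T$.*

*(b) For $0<\varepsilon<\kappa_k$, there are $T_0$ and $q_0$ such that $D(p)=0$ almost everywhere whenever $T\ge T_0$ and $q_0\le q\le(\kappa_k-\varepsilon)N$.*

*(c) If $N\ge4$ and $T\ge k+2$, almost every $p$ is determined within the model, for every $q$.*

**Proof.** The graph joins positions at distance at most $k$. Its polynomials satisfy $I_T=I_{T-1}-\rho I_{T-k-1}$, with $I_j=1$ for $j\le0$. The ratios $r_T=I_T/I_{T-1}$ therefore obey

$$r_T=1-\frac{\rho}{r_{T-1}\cdots r_{T-k}}.$$

If $\rho\le1/\kappa_k$, induction gives $r_T\ge k/(k+1)$. Hence $\rho_V>1/\kappa_k$.

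Conversely, if all $I_T(\rho)$ are positive, the ratios decrease to a limit $r$, and $\rho=r^k(1-r)\le1/\kappa_k$. Thus $\rho_V\to1/\kappa_k$ as $T\to\infty$. Parts (a) and (b) follow from Proposition 2.1, with $W$ an interval of length $T_0$. Part (c) follows from Proposition 2.2. □

## 4 Generative models derived from Hidden Markov Chain based classifiers

The results hold for every positive prior, including Markov priors. The models HMC, HMC2 and HMC+ of [1] have no edges and have $|B_1|=1$. As for Naive Bayes, their observation law is generically determined exactly when $q\le N$.

The situation changes when an observation also depends on the preceding one. With emissions $p(y_t|x_t,y_{t-1})$, the graph is a path and $B_t=\{x_t,x_{t+1}\}$ for $t<T$. With emissions $p(y_t|x_{t-1},x_t,y_{t-1})$, the interior positions have $|B_t|=3$. The proof of Proposition 3.1 applies with $k=1$, replacing $N$ by $N^d$ in (a) and (b). Table 1 collects the results.

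| Model | Critical $q$ among all laws ($T$, $q$ large) | Determined within the model ($N\ge4$, $q$ large) |
|---|---|---|
| Naive Bayes, HMC, HMC2, HMC+ | $N$ | no |
| Pooled MC | $4N$ | yes, for $T\ge3$ |
| Pooled MC of order 2 | $27N/4$ | yes, for $T\ge4$ |
| Emissions $p(y_t\mid x_t,y_{t-1})$ | $4N^2$ | yes, for $T\ge3$ |
| Emissions $p(y_t\mid x_{t-1},x_t,y_{t-1})$ | $4N^3$ | yes, for $T\ge3$ |

TABLE 1: Recovery of almost every generative model from its posteriors

## 5 Recovering the Observation Law in NLP

In text classification, $q$ is the vocabulary size and $p(y)$ is a language model. Consider four classes, as in the AG News task used in [1], and a large vocabulary. The exact posteriors of Naive Bayes leave the language model undetermined. Those of almost every Pooled MC, on texts with at most one masked word, identify all its transition tables within that model.

Above the threshold, the recovery is explicit. In Proposition 2.1(c), $K_W$ consists of constants. This means that $\mu(y_W)=p(y_W|y_{-W})$ is the only normalized solution of

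$$\sum_{y_t}\mu(y_W)\,[\,p(x|y)-p(x|y_{-t})\,]=0\qquad\text{for all }t\in W,\ x,\ y_{W\setminus\{t\}}.$$

All coefficients of this linear system are discriminative quantities. Under Proposition 3.1(b), every position lies in such a window of length $T_0$. Changing one word at a time then gives any ratio $p(y)/p(y')$. For fixed $k$ and $\varepsilon$, the number of classifier calls and arithmetic operations is polynomial in $q$, $N$ and $T$.

## 6 Conclusion and perspectives

We determined when the posteriors of a generative model contain the whole model. Among all laws, the transition occurs at Shearer's threshold, and the independence polynomial measures the freedom left below it. Within the model, with at least four labels, only a complete component of the graph can prevent generic recovery.

These results concern exact posteriors, and uniqueness is proved for almost every choice of untied tables. We give no bound on the sensitivity to estimation errors, and tables shared across positions need a separate argument. The threshold is sharp asymptotically, but its exact location for small alphabets remains open, as does Proposition 2.2(a) with three labels.
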